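# A Short Proof of Near-Optimal Polynomial Time Learning in Single-Controller Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brafman and Tennenholtz proved that an agent placed in an unknown single-controller stochastic game can secure a near-optimal average reward in polynomial time, whatever its adversary does. We give a proof that consists of one telescoping identity, one application of Azuma's inequality, and an induction. The agent keeps a table of numbers, plays a maximin strategy with respect to it, and updates it with a fixed step size. It needs no model, visit counts, exploration bonuses or exploration moves. We obtain the full theorem for the reward actually received, without the multiplicative loss in the original statement, and also when the mixing time is unknown.

## 1 Introduction

In a stochastic game [18], an *agent* and an *adversary* move through a finite set of states and play a zero-sum matrix game at each one. In a *single-controller stochastic game* (SCSG), both players affect the rewards but only the agent affects the transitions. An agent that knows neither rewards nor transitions must learn while it plays. It cannot count on ever seeing the whole game, since the adversary decides which columns are played.

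Brafman and Tennenholtz [5] showed that such an agent can nevertheless be near-optimal after polynomially many steps. Their algorithm, LSG, joins the $E^3$ algorithm of Kearns and Singh [12] to a sampling technique of Monderer and Tennenholtz [16]. Its analysis uses a simulation lemma, an explore-or-exploit lemma and a lemma on hidden columns, and it controls five kinds of failure. The same authors later gave the simpler and more general R-max algorithm [6]. Its proof keeps versions of the first two lemmas, with separate tail estimates for the accuracy of the model, the amount of exploration and the realized return.

Later work bounds the regret against an arbitrary adversary by means of confidence sets or bonuses [21, 22]. The argument closest to ours is the analysis of optimistic Q-learning by Jin, Allen-Zhu, Bubeck and Jordan [11]. It was carried over to games by Bai, Jin and Yu [2], and to arbitrary adversaries by Tian, Wang, Yu and Sra [20]. That argument estimates the weights produced by a special sequence of step sizes and bounds the error of the table from both sides. It then solves a recursion for the regret across the horizon, sums the bonuses, and bounds a second martingale.

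Each of these proofs has to show that the agent's estimates become accurate where they are used. Ours has no such step. We choose the update so that the sum of all entries of the table changes, in every round, by a fixed multiple of the reward collected minus the reward predicted. This sum is bounded, so on every play the agent collects nearly as much as it predicts. It only remains to show that the prediction is never much too low. For this we adapt the lower-bound half of [11, Lemma 4.3], and the rest of that analysis is not needed. The price is a number of steps of order $\epsilon^{-3}$, where the regret bounds of [20, 22] give $\epsilon^{-2}$. The theorem of [5] asks only for a polynomial.

The parts of the algorithm are old. The update is SARSA [17], which in this form is a version of Holland's bucket brigade [10]. Baum [4] stresses conservation of money in learning systems of that kind. The action rule is that of Littman's minimax-Q [15], and it was combined with SARSA in [3]. The sum of a value table serves as a potential in [8, 14]. For a single agent, exploration by optimistic initialization is analyzed in [9, 19], and a recent bonus-free method uses ensembles of models [7]. Our contribution is the observation that a fixed step size, the SARSA target and one extra table entry make the accounting exact, so that a single one-sided estimate proves the theorem.

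Sections 2 and 3 give the model and the benchmark, and Section 4 states the theorem. Section 5 proves the identity and Section 6 the estimate. Section 7 combines them and treats an unknown mixing time. Section 8 concludes, and Appendix A contains the tail inequality that we use.

## 2 Preliminaries

**Definition 1** *A* stochastic game *$M$ has a set $S$ of $N$ states and a set $A$ of $k$ actions for each player. If the agent plays $a$ and the adversary plays $b$ in state $s$, the agent receives $r(s,a,b)\in[0,P_{max}]$, and the next state is $s'$ with probability $P(s'\mid s,a,b)$. The game is an* SCSG *if $P$ does not depend on $b$.*

We scale rewards so that $P_{max}=1$. In other units, $\epsilon$ is replaced by $\epsilon/P_{max}$ in the time bounds.

The agent knows $S$ and $A$, but not $r$ or $P$. As in [5], it observes the states, both players' actions and its own rewards. A *policy* maps histories to distributions over $A$, and is *stationary* if it uses only the current state. Given the history, the two players draw their actions independently. The adversary's policy is arbitrary, and may be chosen with knowledge of $M$ and of the agent's algorithm.

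For a $k\times k$ matrix $G$, let
$$\operatorname{val}G=\max_x\min_b\sum_a x(a)G(a,b),$$
where $x$ ranges over distributions on $A$. A maximizing $x$ is a *maximin strategy*. It solves a linear program in $k+1$ variables, and rational linear programs can be solved in time polynomial in their bit length [13]. Two facts follow directly from the definition.

- **(V1)** If $a$ is drawn from a maximin strategy and $b$ is drawn independently, then $E[G(a,b)]\ge\operatorname{val}G$.
- **(V2)** If $G\ge G'-\beta$ in every entry, then $\operatorname{val}G\ge\operatorname{val}G'-\beta$.

## 3 The Measure of Complexity

Following [5, 12], we measure learning time against the time that a good policy needs to earn its value. Let $U(s,\pi,T)$ be the expected $T$-step average reward of policy $\pi$ from state $s$, minimized over the adversary's policies. For stationary $\pi$, let $U(\pi)=\liminf_{T\to\infty}U(s,\pi,T)$. The ergodicity assumption of [5] makes this independent of $s$, and we make no other use of it.

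A stationary policy $\pi$ has *$\epsilon$-return mixing time* at most $T$ if $U(s,\pi,T')\ge U(\pi)-\epsilon$ for all $s$ and all $T'\ge T$. Let $\Pi(\epsilon,T)$ be the set of these policies, assumed nonempty. Let $Opt=Opt(\Pi(\epsilon,T))$ be the supremum of $U(\pi)$ over this set.

It is convenient to compete with the finite-horizon values instead. For each state $s$ define matrices $q_h(s)$, with entries $q_h(s,a,b)$, by $q_0(s)=0$ and
$$q_h(s,a,b)=r(s,a,b)+\sum_{s'}P(s'\mid s,a,b)\operatorname{val}q_{h-1}(s').\tag{1}$$
Then $0\le q_h\le h$. Put $v_T=\frac1T\min_s\operatorname{val}q_T(s)$, a number in $[0,1]$.

Fix $\pi\in\Pi(\epsilon,T)$. In state $s$ with $h$ steps left, let the adversary choose the column of $q_h(s)$ that is worst for the mixed action of $\pi$. The expected entry is then at most $\operatorname{val}q_h(s)$. By (1) and induction on $h$, so is the expected total reward of those $h$ steps. Thus $U(s,\pi,h)\le\frac1h\operatorname{val}q_h(s)$ for all $s$ and $h\ge 1$, which gives
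$$v_{T'}\ge Opt-\epsilon\qquad\text{for all }T'\ge T.\tag{2}$$

## 4 The Main Theorem

The following statement contains Theorem 1 of [5].

**Theorem 1** *Let $M$ be an SCSG with $N$ states and $k$ actions, let $T\ge1$ and $\epsilon>0$, and let $0<\delta,\phi<1$. There are an algorithm and a number $t_0$, computed from $N,k,T,\epsilon,\delta$ and polynomial in $N,k,T,\frac1\epsilon,\ln\frac1\delta$, with the following property. If the algorithm is run for any given number $t\ge t_0$ of steps, from any state and against any adversary, then with probability at least $1-\delta$ its average reward exceeds*
$$Opt(\Pi(\epsilon,T))-2\epsilon .$$
*So does its expected average reward. In particular, both bounds hold with $(1-\phi)(Opt(\Pi(\epsilon,T))-2\epsilon)$ in place of this quantity. The running time is polynomial in $t$ and in the bit length of the rewards.*

The theorem asserts that some algorithm exists, and the one we use is not LSG. It divides time into *rounds* of $T$ steps and maintains a prediction of the total reward of a round. The proof rests on two observations.

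1. However the players act, the total reward falls short of the total of the predictions by at most a fixed amount. No probability is involved. This is shown in Section 5.
2. If the agent plays maximin with respect to its table, then with high probability no prediction is much below $Tv_T$. This is shown in Section 6.

## 5 Exploitation through Conservation

**Definition 2** *For $1\le h\le T$, a* cell of level $h$ *is a tuple $(h,s,a,b)$ with $s\in S$ and $a,b\in A$. There is one further cell $*$, of level $T+1$, making $K=Nk^2T+1$ cells in all. The* table *$Q$ assigns a number to every cell. Initially $Q(h,s,a,b)=h$ and $Q(*)=T$.*

The entry $Q(*)$ is the prediction. We write $Q_h(s)$ for the matrix $Q(h,s,\cdot,\cdot)$, and put $Q_0(s)=0$.

Each round starts in the state where the previous one ended, and *visits* one cell of each level. It first visits $c_{T+1}=*$, with reward $r_{T+1}=0$. If $(a,b)$ is played in state $s$ when $h$ steps of the round are left, it visits $c_h=(h,s,a,b)$, with reward $r_h=r(s,a,b)$. The *target* of $c_h$ is $r_h+Q(c_{h-1})$, where $Q(c_0)$ means $0$.

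The table is held fixed during a round. When the round ends, all the visited entries move simultaneously toward their targets, with a fixed step size $\eta\in(0,1]$:
$$Q(c_h)\leftarrow Q(c_h)+\eta\,\big(r_h+Q(c_{h-1})-Q(c_h)\big),\qquad h=1,\dots,T+1.\tag{3}$$
By induction on the rounds, the entry and the targets of each cell lie between $0$ and that cell's initial value. In particular, they lie in $[0,T]$.

**Lemma 1** *Let $R_\ell$ be the total reward of round $\ell$, and let $Q^\ell$ be the table used in that round. On every play of $n$ rounds,*
$$\sum_{\ell=1}^n R_\ell\ \ge\ \sum_{\ell=1}^n Q^\ell(*)-\frac{KT}{\eta}.$$

**Proof:** The increments in (3) telescope, so round $\ell$ changes the sum of all entries by exactly $\eta\,(R_\ell-Q^\ell(*))$. This sum starts at no more than $KT$ and is never negative. ∎

The lemma already accounts for an adversary who hides a column. While the column is hidden, its entries keep their initial values. The shortfall caused by revealing it, at any time and at any pace, is included in the term $KT/\eta$.

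## 6 Exploration through Optimism

We now fix the agent's behavior: *in state $s$ with $h$ steps left, it plays a maximin strategy of $Q_h(s)$.* We compare the table with the numbers $q(h,s,a,b)=q_h(s,a,b)$ and $q(*)=Tv_T$. Every cell $c$ starts with $Q^1(c)\ge q(c)$.

**Lemma 2** *Let $n\ge1$ and $\alpha=T\sqrt{2\eta\ln(Kn/\delta)}$. Against any adversary, with probability at least $1-\delta$, every cell $c$ satisfies*
$$Q^\ell(c)\ge q(c)-h\alpha\qquad\text{for all }\ell\le n,$$
*where $h$ is the level of $c$.*

**Proof:** Fix a cell $c$, and let $y_i$ be its target at its $i$-th visit. By (3), its entry after $j$ updates is
$$w_0Q^1(c)+\sum_{i=1}^jw_iy_i,\qquad\text{where } w_0=(1-\eta)^j,\quad w_i=\eta(1-\eta)^{j-i}.$$
These weights sum to $1$. Since $w_i\le\eta$ for $i\ge1$, we have $\sum_{i\ge1}w_i^2\le\eta$.

Let $\mathcal F_i$ be the history up to the $i$-th visit, and let $\mu_i=E[y_i\mid\mathcal F_i]$. For $c=*$, this history ends with the first state of the round. For any other cell, it ends with the joint action, before the next state is drawn. If the $n$ rounds contain no $i$-th visit, take $y_i=0$ and let $\mathcal F_i$ be the whole play.

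A cell is visited at most once per round, so $\mathcal F_{i+1}$ determines $y_i$. Hence the $\mu_i-y_i$ are martingale differences of absolute value at most $T$. For each fixed $j$, Azuma's inequality (Appendix A) gives
$$\Pr\Big[\sum_{i=1}^jw_i(\mu_i-y_i)>\alpha\Big]\le e^{-\alpha^2/(2\eta T^2)}=\frac{\delta}{Kn}.$$
Take a union bound over the $K$ cells and over $1\le j\le n$. With probability at least $1-\delta$, every cell satisfies, in every round,
$$Q(c)\ \ge\ w_0Q^1(c)+\sum_{i=1}^jw_i\mu_i-\alpha,\tag{4}$$
where $j$ is the number of its updates so far. (For $j=0$ this is trivial.)

Next, at any visit, apply (V1) to the joint action that follows it. With $Q$ denoting the table in use at that visit,
$$\mu_i\ \ge\ \begin{cases}r(s,a,b)+\sum_{s'}P(s'\mid s,a,b)\operatorname{val}Q_{h-1}(s')&\text{if }c=(h,s,a,b),\\[2pt] \min_s\operatorname{val}Q_T(s)&\text{if }c=*.\end{cases}\tag{5}$$
For $h=1$ this holds because the target is just $r(s,a,b)$. Note that (5) holds whether or not (4) does.

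Now fix a play on which (4) holds, and use induction on the level, starting from $Q_0(s)=q_0(s)=0$. Let $c$ have level $h$, and suppose that $Q_{h-1}(s)\ge q_{h-1}(s)-(h-1)\alpha$ for all $s$ in all rounds. By (5), (V2) and the definition of $q(c)$, every visit to $c$ has $\mu_i\ge q(c)-(h-1)\alpha$. The initial value $Q^1(c)$ satisfies the same bound. Since the weights sum to $1$, (4) gives $Q(c)\ge q(c)-h\alpha$. ∎

## 7 The Algorithm and Its Analysis

Given $T$ and the number of steps $t$, the algorithm is as follows.

1. Initialize the table as in Definition 2. Set $m=\lceil(t/K)^{2/3}\rceil$ and $\eta=1/m$.
2. For $h=T,\dots,1$, observe the state $s$ and play a maximin strategy of $Q_h(s)$.
3. Apply (3) and return to step 2.

It stops as soon as $t$ steps have been played.

**Theorem 2** *Let $t\ge K$ and $0<\delta<1$. Against any adversary, with probability at least $1-\delta$, the average reward of the algorithm is at least $v_T-\Delta$, where*
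$$\Delta=6T\,(K/t)^{1/3}\sqrt{\ln(Kt/\delta)}.$$

**Proof:** There are $n=\lfloor t/T\rfloor$ complete rounds. Apply Lemma 2 to the cell $*$ and substitute in Lemma 1. With probability at least $1-\delta$, the total reward is at least
$$n\big(Tv_T-(T+1)\alpha\big)-KTm\ \ge\ tv_T-T-2t\alpha-KTm.$$
Put $x=(K/t)^{1/3}\le1$ and $\lambda=\ln(Kt/\delta)\ge1$, so that $x^{-2}\le m\le2x^{-2}$. Then
$$T/t\le Tx,\qquad 2\alpha\le2\sqrt2\,Tx\sqrt\lambda,\qquad KTm/t\le2Tx.$$
These three terms add up to at most $6Tx\sqrt\lambda=\Delta$. ∎

**Proof of Theorem 1:** We may assume that $\epsilon\le1$, since otherwise $Opt-2\epsilon<0$. Decreasing $\delta$ if necessary, assume also that $\delta\le\epsilon/2$. Put
$$B=K(12T/\epsilon)^3,\qquad L=\ln(KB/\delta)\ge8,\qquad t_0=3BL^{3/2}.$$
The condition $\Delta<\epsilon/2$ is equivalent to $t>B\ln^{3/2}(Kt/\delta)$. It holds at $t_0$, because $\ln(Kt_0/\delta)=L+\ln(3L^{3/2})\le2L$. It holds for all larger $t$, because $\Delta$ is decreasing there.

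By Theorem 2 and (2), with probability at least $1-\delta$ the average reward is at least $v_T-\Delta>Opt-\frac32\epsilon$. As rewards lie in $[0,1]$, its expectation is at least $v_T-\Delta-\delta>Opt-2\epsilon$. Any nonnegative number that exceeds $Opt-2\epsilon$ also exceeds $(1-\phi)(Opt-2\epsilon)$.

Each step solves one linear program and draws an action from its solution, and each round updates $T+1$ entries. If $D$ is a common denominator of the rewards, then after $\ell$ rounds every entry is a multiple of $1/(Dm^\ell)$ in $[0,T]$. The entries therefore have polynomial bit length, and the running time is polynomial. ∎

The algorithm never uses the value $Opt$. Brafman and Tennenholtz also dispense with knowledge of $T$ by trying $T=1,2,\dots$ in turn, following [12]. The same device works here and yields an algorithm that runs forever.

**Corollary 1** *There is an algorithm, given only $N$ and $k$, with the following property. For all $\epsilon,T,\delta$ and every adversary, with probability at least $1-\delta$, its average reward over the first $t$ steps exceeds $Opt(\Pi(\epsilon,T))-2\epsilon$ for all $t$ beyond a bound polynomial in $N,k,T,\frac1\epsilon,\ln\frac1\delta$. Its first $t$ steps take time polynomial in $t$, $N$, $k$ and the bit length of the rewards.*

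**Proof:** In phase $i=1,2,\dots$, run the algorithm afresh with round length $i$ for $K_ii^6$ steps, where $K_i=Nk^2i+1$. Apply Theorem 2 to phase $i$, conditionally on the earlier phases, with failure probability $\delta/(2i^2)$. With probability at least $1-\delta$, every phase $i$ has average reward at least
$$v_i-\frac6i\sqrt{\ln(2K_i^2i^8/\delta)}.$$
By (2), this is at least $Opt-\frac32\epsilon$ for all $i>i_0$, for some polynomially bounded $i_0\ge T$.

Suppose that exactly $j\ge i_0$ phases are complete at time $t$. The phases grow in length, so the first $i_0$ of them take up at most a fraction $i_0/j$ of the $t$ steps. The unfinished phase has at most $2Nk^2(2j)^7$ steps, while $t\ge Nk^2j^8/8$, so it takes up at most a fraction $2^{11}/j$. The average reward is therefore at least $Opt-\frac32\epsilon-(i_0+2^{11})/j$.

This exceeds $Opt-2\epsilon$ once $j>2(i_0+2^{11})/\epsilon$, and $j$ phases last $O(Nk^2j^8)$ steps. The running time is bounded as in Theorem 1. ∎

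## 8 Conclusion

We have derived the theorem of Brafman and Tennenholtz from two facts about one table: the agent collects nearly what the table predicts, and the prediction stays nearly optimistic. The global and local exploration problems of [5] need no separate treatment, because the proof never asks whether a state or a column has been learned.

Theorem 2 uses neither ergodicity nor the single-controller property, so like the guarantee for R-max it applies to all zero-sum stochastic games. Up to logarithmic factors, our bound on the number of steps is $Nk^2T^4/\epsilon^3$. For better dependence on $\epsilon$, the longer analyses in [20, 22] remain preferable.

## A Azuma's Inequality

**Theorem 3 (Azuma [1])** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{j+1}$ be $\sigma$-fields. For $1\le i\le j$, let $X_i$ be $\mathcal F_{i+1}$-measurable, with $E[X_i\mid\mathcal F_i]=0$ and $|X_i|\le d_i$ for a constant $d_i$. If $\sum_id_i^2\le\sigma^2$ and $\alpha,\sigma>0$, then $\Pr[\sum_iX_i>\alpha]\le e^{-\alpha^2/(2\sigma^2)}$.*

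**Proof:** For $\theta>0$, convexity gives $E[e^{\theta X_i}\mid\mathcal F_i]\le\cosh(\theta d_i)\le e^{\theta^2d_i^2/2}$. Conditioning successively, we get $E[e^{\theta\sum_iX_i}]\le e^{\theta^2\sigma^2/2}$. Apply Markov's inequality with $\theta=\alpha/\sigma^2$. ∎

Lemma 2 uses this with $X_i=w_i(\mu_i-y_i)$, $d_i=w_iT$ and $\sigma^2=\eta T^2$.
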